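# Plug-in Control from One Logged Trajectory: Minimaxity under Mixing and a Square-Root Law without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the policy obtained by solving the empirical model of a finite controlled Markov chain, when the model is fitted to every transition of one logged trajectory. Let $H$ be the effective horizon, $T$ a return-time bound, and $\tau$ the mixing time of the log. We prove that $\tilde O(TH^3/\varepsilon^2+\tau TH^2)$ observations make this policy $\varepsilon$-optimal. The leading term is minimax, and the logging policy may be non-Markovian and non-stationary. We then remove the mixing assumption. With $d$ states and at least $n$ visits to each state-control pair, the loss under any logging policy is $\tilde O(\sqrt{H^3/n}+H^2\sqrt d/n)$. A matching construction shows that the square root of $d$ is the correct order.

**Key words:** controlled Markov chains, offline reinforcement learning, certainty equivalence, mixing, adaptive data collection.

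## 1. Introduction

This paper gives sample complexity bounds for the simplest model-based method in offline control. We observe one trajectory of a controlled Markov chain (CMC) with $d$ states and $k$ controls. The controls come from an unknown logging policy that may depend on the whole past. We estimate the transition matrices by empirical frequencies and return a policy that is optimal for the estimate, called the *plug-in policy*.

Banerjee, Honnappa and Rao [4] analyse the empirical matrices under return-time and mixing conditions. They pass from the matrices to the plug-in policy by a perturbation bound, which costs powers of $d$ and of the horizon. With a simulator these costs are avoidable, but the proofs need the number of samples of each state-control pair to be fixed in advance. Along a trajectory, the outcomes at one pair determine how often the others are visited. This leads to our question:

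> *Is the plug-in policy still minimax optimal when it is fitted to an entire logged trajectory, and what does it lose if the log does not mix?*

### Contributions

Let $\alpha$ be the discount factor and $H=1/(1-\alpha)$.

1. **Mixing gives minimaxity.** Under the return-time and geometric mixing conditions of [4], a trajectory of length
$$\tilde O\big(TH^3/\varepsilon^2+\tau TH^2\big)$$
suffices (Theorem 1). For given $T$ and $\tau$, the dimensions enter only through logarithms. No procedure improves the first term (Proposition 1). To our knowledge, this guarantee for the plug-in policy is new even for stationary Markov logging.

2. **Without mixing, the cost is a square root of the dimension.** For every logging policy, with $n$ the smallest visit count, the loss is
$$\tilde O\Big(\sqrt{H^3/n}+\min\big\{H^2\sqrt d/n,\ \sqrt{H^5/n}\big\}\Big)$$
(Theorem 2). Thus $n\gtrsim dH$ visits per pair always give the minimax rate.

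3. **The second bound is sharp** (Theorem 3). The logging policy that attains it revises its sampling plan only once.

The authors of [4] propose a "Goldilocks principle": a pair should be visited neither too seldom nor too often. Theorem 3 shows that extra visits can really damage the policy. In our example the first half of the log yields a policy with minimax loss, and adding the second half raises the loss by a factor that can be of order $H$, up to logarithms.

### Related Literature

*Controlled Markov chains.* Theorem 4 of [4] treats the plug-in policy for stationary randomized controls. For a reward vector $g$, it requires at least order $d\|g\|_1^2TH^4/\varepsilon^2$ observations.

*Planning with a simulator.* Azar, Munos and Kappen [2] identified the minimax loss $\sqrt{H^3/n}$ and showed that the plug-in policy attains it for $n\gtrsim dH^2$. Agarwal, Kakade and Yang [1] reduced this requirement to $n\gtrsim H^2$ by a leave-one-state-out argument. The full range is covered in [11, 18], and Zurek and Chen [19] recently sharpened the logarithmic factors. These works use independent samples with fixed counts.

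*Dependent data.* Existing optimal guarantees change the algorithm. They use subsampling [10], variance-reduced Q-learning [12], or doubling batches [17]. The standard analysis that reuses all adaptive data has a second-order term linear in $d$ [3]. The closest earlier work is by Madhow et al. [14]. In a finite-horizon model, they note that keeping equally many initial samples of each pair restores the simulator guarantees, and they conjecture that discarding data is unnecessary. For the discounted plug-in policy, we show that this is true under mixing and false in general.

*Techniques.* The total variance argument is from [2]. Our dyadic decomposition follows the stability analysis of Bousquet, Klochkov and Zhivotovskiy [7], which builds on [8]. Stability for mixing data was studied in [16]. Freezing the value of one state is the device of [1]. We freeze a data-dependent set of states and count its descriptions, in the spirit of sample compression [13].

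### Outline

Section 2 fixes notation. Section 3 states the results and sketches their proofs. Section 4 gives applications, and Section 5 lists open questions. Complete proofs are in the appendices.

## 2. Preliminaries

*Notations.* The state space is $\chi$ and the control space is $\mathbb I$, with $|\chi|=d$ and $|\mathbb I|=k$. For a pair $z=(s,l)$, let $M_z$ be row $s$ of the transition matrix $M^{(l)}$. For $v:\chi\to\mathbb R$, let $M_zv$ and $\sigma_z^2(v)$ be the mean and variance of $v$ under $M_z$. The norm $\|\cdot\|$ is the maximum norm. The symbol $\lesssim$ hides universal constants. For a trajectory length $m$ and $\delta\in(0,1)$, put
$$L=10\log(2dkm/\delta).$$
The notation $\tilde O$ hides powers of $L$.

*Definitions.* We observe $Z_i=(X_i,a_i)$ for $0\le i\le m$, where
$$\mathbb P(X_{i+1}=t\mid Z_0,\dots,Z_i)=M_{Z_i}(t).$$
Transition $i$ means $(Z_i,X_{i+1})$. The counts and the empirical rows are
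$$N_z=\sum_{i<m}\mathbf 1[Z_i=z],\qquad \hat M_z(t)=\frac1{N_z}\sum_{i<m}\mathbf 1[Z_i=z,\ X_{i+1}=t].$$
A row with no data is taken to be uniform.

The rewards $g(z)\in[0,1]$ and the discount factor $\alpha\in[1/2,1)$ are known. Policies other than the logging policy are stationary and deterministic. Let $V^\pi$ be the true value of $\pi$ and $V^\star$ the optimal value. Let $\hat V$ be the fixed point of the empirical Bellman operator
$$\hat{\mathcal B}v(s)=\max_l\{g(s,l)+\alpha\hat M_{(s,l)}v\}.$$
A plug-in policy $\hat\pi$ is any policy attaining this maximum at $\hat V$. Our results hold for every tie-breaking rule. The *loss* of $\pi$ is $\|V^\star-V^\pi\|$.

### 2.1. Mixing Coefficients

For $0\le i<j\le m$, take two histories $(Z_0,\dots,Z_i)$ of positive probability that agree before time $i$. Let $\bar\eta_{i,j}$ be the largest possible total variation distance between the resulting conditional laws of $(Z_j,\dots,Z_m)$. These are the coefficients of Kontorovich and Ramanan [9] used in [4].

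## 3. Sample Complexity of the Plug-in Policy

**Assumption 1 (Coverage).** $\mathbb E N_z\ge m/(2T)$ for every pair $z$.

**Assumption 2 (Geometric mixing).** For some $\tau\ge1$, we have $\bar\eta_{i,j}\le\exp(1-(j-i)/\tau)$ for all $i<j$.

By [4, Lemma 2], Assumption 1 holds for $m\ge4T$ whenever the conditional expected hitting and return times of all pairs are at most $T$. Assumption 4 of [4] implies Assumption 2, with $\tau$ equal to its constant $\mathbb C_\Delta$.

**Theorem 1.** *There are universal constants $C_1,C_2$ with the following property. If Assumptions 1 and 2 hold and $m\ge C_1L^6\tau TH^2$, then with probability at least $1-\delta$,*
$$\|V^\star-V^{\hat\pi}\|\le C_2\sqrt{TH^3L/m}.$$

The next proposition adapts the two-point construction of [2] to a rapidly mixing trajectory.

**Proposition 1.** *Let $d\ge2$, $k\ge3$, $H\ge4$, $T\ge6k\max\{d,H\}$ and $\varepsilon\le H/20$. Suppose $m\le10^{-4}TH^3/\varepsilon^2$. Then every procedure has loss greater than $\varepsilon$ with probability at least $1/4$ on some CMC satisfying Assumptions 1 and 2 with $\tau=3$.*

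In this parameter range, the plug-in policy is therefore minimax up to logarithms whenever $\tau\ge3$ and $\varepsilon\le\sqrt{H/\tau}$. For bounded $\tau$, this is the accuracy range obtained with a simulator in [1].

### 3.1. Sketch of Proof of Theorem 1

**STEP 1.** The difficult quantity is $(\hat M_z-M_z)(\hat V-V^\star)$, because its two factors are dependent.

**STEP 2.** We erase a short block after selected visits to $z$. By mixing, the outcomes of those visits are almost independent of the remaining data.

**STEP 3.** Erasing $j$ blocks moves $\hat V$ by $\tilde O(H^{3/2}\sqrt{j\tau}/n)$ on average, where $n\asymp m/T$. We prove this by a contracting recursion over the block length.

**STEP 4.** We telescope over dyadic groups of visits. The total effect on the loss is within the minimax rate once $n$ exceeds $\tau H^2$ by logarithmic factors.

### 3.2. Sample Complexity without Mixing

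**Theorem 2.** *For every logging policy, with probability at least $1-\delta$ and with $n=\min_zN_z$,*
$$\|V^\star-V^{\hat\pi}\|\lesssim\sqrt{\frac{H^3L}{n}}+\min\bigg\{\frac{H^2\sqrt d\,L}{n},\ \sqrt{\frac{H^5L}{n}}\bigg\}.$$

**Theorem 3.** *There are universal constants $C,c>0$ with the following property. Let $H\ge C$, $n\ge CH$, $d\ge C\max\{H,n/H\}$ and $k\ge2$. Then there are a CMC, a logging policy and an integer $T$, polynomial in $d$ and $k$, such that for $m=nT$:*

1. *every pair is visited at least $n$ times, with all hitting and return times at most $T$;*
2. *with probability at least $0.9$,*
$$\|V^\star-V^{\hat\pi}\|\ge c\min\bigg\{H,\ \frac{H^2\sqrt d}{n},\ \sqrt{\frac{H^5}{n}}\bigg\}.$$

**Remark.** Let $\varepsilon\le1$, $k\ge3$, and let $H$ exceed a universal constant. Up to logarithms, the number of visits per pair that the plug-in policy needs against all logging policies is
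$$\frac{H^3}{\varepsilon^2}+\min\bigg\{\frac{H^2\sqrt d}{\varepsilon},\ \frac{H^5}{\varepsilon^2}\bigg\}.$$
The first term is the minimax requirement. When the second exceeds it by a large constant factor, the hypotheses of Theorem 3 hold.

### 3.3. Sketch of Proofs of Theorems 2 and 3

**STEP 1.** At most $h\approx dH/n$ states have discounted occupation above $H/h$ under $\hat\pi$. We freeze $\hat V$ on these states and on at most $h$ others.

**STEP 2.** The frozen values determine a lower bound $W\le\hat V$ with only $\tilde O(h)$ bits of description. Its contribution to the loss exceeds the minimax rate by at most a factor $\sqrt h$.

**STEP 3.** The remainder $\hat V-W$ is nonnegative and has small mean one step after the frozen states. Its contribution also exceeds the minimax rate by at most $\sqrt h$.

**STEP 4.** The lower bound is a job-search model in the style of McCall [15], with identical jobs. The logger takes extra samples of the jobs that its searches did not reach. The jobs that look good by chance are then mostly those it did reach, so the fitted model greatly overstates the benefit of searching.

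## 4. Applications

### 4.1. Stationary randomized controls

**Corollary 1.** *Suppose $(Z_i)$ is an ergodic Markov chain with mixing time $t_{\rm mix}$ and smallest stationary probability $\nu_{\min}$. From any initial law, the plug-in policy is $\varepsilon$-optimal with probability at least $1-\delta$ after*
$$\tilde O\Big(\frac{H^3}{\nu_{\min}\varepsilon^2}+\frac{t_{\rm mix}H^2}{\nu_{\min}}\Big)$$
*observations.*

*Proof.* Submultiplicativity gives $\bar\eta_{i,j}\le2^{-\lfloor(j-i)/t_{\rm mix}\rfloor}$, so we may take $\tau=2t_{\rm mix}$. After $t_{\rm mix}\lceil\log_2(4/\nu_{\min})\rceil$ steps, each pair has probability at least $3\nu_{\min}/4$. At the stated sample size, Assumption 1 therefore holds with $T=1/\nu_{\min}$. Apply Theorem 1. ∎

### 4.2. Non-stationary Markov controls

Suppose the law of $a_i$ depends only on $i$ and $X_i$, and all rows $M_z$ dominate a common measure of mass $\vartheta$. Coupling gives $\bar\eta_{i,j}\le(1-\vartheta)^{j-i}$. Under Assumption 1, Theorem 1 applies with $\tau=1/\vartheta$.

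### 4.3. Episodic controls

The proofs are unchanged if the logger has an extra reset control that the planner ignores. Suppose the log consists of independent episodes of a fixed length $\tau$, with arbitrary history-dependent controls inside each episode. Then Assumption 2 holds. Under Assumption 1, episodes of length at most $H$ give sample complexity $\tilde O(TH^3/\varepsilon^2)$ for every $\varepsilon\le1$.

## 5. Conclusions

Geometric mixing lets the plug-in policy use a whole trajectory at the minimax rate. Without mixing, the rate is guaranteed once each pair has about $dH$ samples, and Theorem 3 shows that it can fail below that level.

*The burn-in.* We have not shown that the term $\tau TH^2$ is necessary. Theorem 3 shows only that some dependence on $\tau$ must remain. It is open whether $\tau TH$ suffices.

*Weaker mixing.* Our proof uses geometric decay to keep the erased blocks short. We do not know the rate when the coefficients are merely summable.

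## Appendix A. Technical Tools

We use the sampling scheme of [6], extended to CMCs in [4]. Give each pair $z$ an independent stack of i.i.d. draws from $M_z$, and use its $j$-th entry at the $j$-th visit to $z$. This generates a trajectory with the correct law. Let $\hat M_z^{[N]}$ be the empirical law of the first $N$ entries.

Fix an integer $n\le m$ and put
$$\rho=HL/n,\qquad \varepsilon_n=10H\sqrt\rho .$$
In this appendix we assume $\rho\le1/100$. Statements about the fitted model hold simultaneously for all counts $N_z\ge n$.

Let $S_z(v)$ be the least $x\ge0$ such that
$$|(\hat M_z^{[N]}-M_z)v|\le\sigma_z(v)\sqrt{2x/n}+\|v\|x/n\quad\text{for all }N\ge n.\tag{A.1}$$
For fixed $v$, it depends only on the stack of $z$.

**Lemma 1.** *For fixed $v$, $\mathbb P(S_z(v)>x)\le2e^{-x}$. For a fixed finite class $\mathcal V$, with probability at least $1-2e^{-L}$,*
$$\sum_z(S_z(v)-L)_+\le2(\log|\mathcal V|+L)\quad\text{for all }v\in\mathcal V.$$

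*Proof.* Sample means form a reverse martingale. By Doob's inequality, the Chernoff bound at $N=n$ also bounds the supremum over $N\ge n$. Bernstein's moment bound then gives the first claim.

It follows that $\mathbb E\exp((S_z(v)-L)_+/2)\le1+2e^{-L}$. By independence, the product over $z$ has expectation at most $2$. Apply Markov's inequality and a union bound. ∎

Given a policy $\pi$ and a starting state $x$, define
$$\mu(s)=\sum_{i\ge0}\alpha^i\,\mathbb P^\pi_x(X_i=s).$$
Write $\mu(\phi)=\sum_s\mu(s)\phi(s)$, and write $\mu_A(\phi)$ for the sum over $s\in A$. Functions of pairs are evaluated at $(s,\pi(s))$. Then
$$\mu(1)=H,\qquad\mu(v-\alpha Mv)=v(x).\tag{A.2}$$

**Lemma 2.** *If $v\ge0$, $\psi\ge0$ and $v-\alpha Mv\le\psi$, then*
$$\alpha^2\sigma^2(v)\le\alpha Mv^2-v^2+2\|v\|\psi,\qquad \alpha^2\mu(\sigma^2(v))\le2\|v\|\mu(\psi).$$

*Proof.* We have $v^2-(\alpha Mv)^2\le2\|v\|\psi$, which gives the first bound. Sum it against $\mu$ and use (A.2). ∎

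Take $v=H-V^\star$, $\psi=1$ and $\Psi=(H-V^\star)^2$. For every pair $z=(s,l)$ and every policy,
$$\alpha^2\sigma_z^2(V^\star)\le\alpha M_z\Psi-\Psi(s)+2H,\qquad\mu(\sigma^2(V^\star))\le8H^2.\tag{A.3}$$

For $v\in[0,H]^\chi$, put
$$B_z(v)=\alpha\sigma_z(v)\sqrt{2L/n}+HL/n.$$
If $S_z(v)\le L$, then $\alpha|(\hat M_z-M_z)v|\le B_z(v)$.

**Lemma 3.** *With probability at least $1-4dke^{-L}$, we have $\|\hat V-V^\star\|\le\varepsilon_n$.*

*Proof.* By Brouwer's theorem there is a deterministic $U\in[0,H]^\chi$ with
$$U=\min\{H,\ \max_l[g+\alpha MU+B(U)]\}.$$
If all $S_z(U)\le L$, then $\hat{\mathcal B}U\le U$, so $\hat V\le U$. Let $\pi$ attain the maximum and put $y=\mu(B(U))$. By (A.2), $U(x)\le V^\star(x)+y$. Lemma 2 with $\psi=1+B(U)$ and Cauchy–Schwarz give
$$y\le2\sqrt{\rho H(H+y)}+H\rho.$$
Hence $y\le\varepsilon_n$.

For the other direction, fix an optimal policy and solve $U'=\max\{0,g+\alpha MU'-B(U')\}$. If all $S_z(U')\le L$, then $U'\le\hat V$. Also $U'(x)\ge V^\star(x)-\mu(B(U'))$. Apply Lemma 2 to $H-U'$ and conclude in the same way. ∎

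Finally, put $\zeta=\alpha(\hat M-M)\hat V$. Under $\hat\pi$ we have $\hat V-\alpha M\hat V=g+\zeta$. On the event of Lemma 3, the true occupation measure $\mu$ of $\hat\pi$ therefore satisfies
$$V^\star(x)-V^{\hat\pi}(x)\le\varepsilon_n+\mu(\zeta).\tag{A.4}$$

## Appendix B. Proofs of Theorems

### B.1. Proof of Theorem 1

Set
$$n=\lfloor m/(16T)\rfloor,\quad b=\lceil2\tau L\rceil+1,\quad Q=\lceil2L\rceil,\quad P=(Q+1)b.$$
Choose the integer $q$ with $HL\le2^q<2HL$. Then $P\lesssim\tau L^2$, $q\lesssim L$, and $\bar\eta_{i,j}\le e^{-L}$ whenever $j-i\ge b-1$. The hypothesis gives
$$\theta:=L^4H^2P/n\lesssim1/C_1.\tag{B.1}$$
No implied constant below depends on $C_1$, so we may take $\theta$ as small as needed.

We will exclude $O(d^2k^2m^4)$ events, each of probability $O(m^2e^{-L})$. Their total probability is at most $\delta$ when $C_1$ is large.

**Step 1: Counts.** Revealing $Z_{i'}$ after $Z_0,\dots,Z_{i'-1}$ changes the conditional law of $Z_j$ by at most $\bar\eta_{i',j}$. Summing over $i'\le i$ shows that the law of $Z_{i+b}$ given $Z_0,\dots,Z_i$ is within $me^{-L}$ of its marginal. The observations in one residue class modulo $b$ are therefore within $m^2e^{-L}$ of being independent, in total variation.

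By Chernoff's bound, outside an excluded event, the count of $z$ in each class is at least half its mean minus $L$. Summing over classes gives
$$N_z\ge m/(4T)-bL\ge2n.$$
We also work on the event of Lemma 3 and assume $S_z(V^\star),S_z(\Psi)\le L$ for all $z$. Put
$$E=\hat V-V^\star,\qquad\Theta=\max_z|(\hat M_z-M_z)E|.$$

**Step 2: Erasing blocks.** Fix a pair $z$ and a residue $c$ modulo $P$. Let $t_1<\dots<t_\nu$ be the times $i<m$ with $i\equiv c\pmod P$ and $Z_i=z$.

Let $J$ be a dyadic interval of positive integers that meets $[1,m]$ and has size at most $2^q$. For $1\le w\le Q+1$, define
$$R_{J,w}=\{i<m:\ t_j\le i<t_j+wb\text{ for some }j\in J,\ j\le\nu\}.$$
This set has at most $r=P|J|$ elements. Whether it contains $i$ is determined by $Z_0,\dots,Z_i$. By (B.1), $HLr/n\le2\theta$. Let $V^{J,w}$ be the optimal value of the model fitted without the transitions in $R_{J,w}$.

Now fix an offset $0\le a\le Qb$ and a pair $z'$. Call $j\in J$ *active* if $j\le\nu$, $t_j+a<m$ and $Z_{t_j+a}=z'$. Let $\mathcal C$ be the trajectory with the entries at times $t_j+a<i<t_j+a+b$ erased for every active $j$.

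**Lemma 4.** *If the vector $\phi$ is a function of $\mathcal C$, then with probability at least $1-(|J|+2)e^{-L}$,*
$$\Big|\sum_{j\text{ active}}\big(\phi(X_{t_j+a+1})-M_{z'}\phi\big)\Big|\le\sigma_{z'}(\phi)\sqrt{2|J|L}+\|\phi\|L.$$

*Proof.* Times congruent to $c$ or $c+a$ are never erased. Hence $\mathcal C$ determines the times $t_j$ and the active set. Let $Y_j=X_{t_j+a+1}$ for active $j$. For other $j$, let $Y_j$ be an independent auxiliary draw from $M_{z'}$.

Let $\mathcal C_j$ be the trajectory with only the $j$-th gap erased. The event that $j$ is active and $t_j+a=i$ is determined by $Z_0,\dots,Z_i$. Given such a history, $Y_j$ has law $M_{z'}$. Conditioning further on $Y_j$ changes the law of $(Z_{i+b},\dots,Z_m)$ by at most $\bar\eta_{i+1,i+b}\le e^{-L}$. If $i+b>m$, or if $j$ is inactive, there is no dependence at all. Thus the law of $(\mathcal C_j,Y_j)$ is within $e^{-L}$ of $\mathrm{Law}(\mathcal C_j)\otimes M_{z'}$.

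Both $\mathcal C$ and $(Y_{j'})_{j'\ne j}$ are functions of $\mathcal C_j$ and the other auxiliary draws. We can therefore split off the $Y_j$ one at a time. The law of $(\mathcal C,(Y_j)_{j\in J})$ is within $|J|e^{-L}$ of $\mathrm{Law}(\mathcal C)\otimes M_{z'}^{\otimes J}$. Under the product law, apply Bernstein's inequality conditionally on $\mathcal C$. ∎

If $J'\supseteq J$ and $a+b\le wb$, every transition that involves an erased entry lies in $R_{J',w}$. In that case $V^{J',w}$ is a function of $\mathcal C$.

**Step 3: Two martingale bounds.** Put $x_i=V^\star(X_{i+1})-M_{Z_i}V^\star$. For a square-integrable martingale $\mathcal M$ started at zero, [5, Theorem 2.1] states that
$$\mathbb P\big(|\mathcal M|\ge x,\ [\mathcal M]+\langle\mathcal M\rangle\le y\big)\le2e^{-x^2/(2y)}.$$
Here $[\mathcal M]$ and $\langle\mathcal M\rangle$ are the total and predictable quadratic variations. Apply this with $y=1,2,4,\dots$ and $x=\sqrt{2yL}$, stopping once $y\ge2mH^2$. Outside excluded events,
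$$\Big|{\sum}'x_i\Big|\le2\sqrt{L\Big(1+r\sigma^2_{z'}(V^\star)+{\sum}'x_i^2\Big)},\tag{B.2}$$
where $\sum'$ runs over $i\in R_{J,w}$ with $Z_i=z'$.

Next define
$$\omega_{z'}=\frac{H^2}{H+\sigma^2_{z'}(V^\star)},\qquad\Xi_J=\sum_{i\in R_{J,Q+1}}\omega_{Z_i}x_i^2 .$$
Each summand lies in $[0,H^3]$ and has conditional mean at most $H^2$. For intervals $J$ of one size, the sets $R_{J,Q+1}$ are disjoint and contain at most $P\nu$ indices in total. The inequality $\mathbb Ee^X\le e^{2\mathbb EX}$ for $X\in[0,1]$ gives an exponential supermartingale. Hence, except with probability $e^{-L}$,
$$\sum_J\Xi_J\le2H^2P\nu+H^3L.$$

Let $\mathcal J_p$ consist of all $(c,J)$ such that $|J|=2^p$ and $J$ contains an index at most $\nu$. The numbers $\nu$ sum over $c$ to $N_z$, and $P2^q\le n$. Therefore
$$|\mathcal J_p|\le N_z2^{-p}+P\le2N_z2^{-p},\qquad\sum_{\mathcal J_p}\Xi_J\lesssim H^2PN_z.\tag{B.3}$$

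**Step 4: Stability.** Fix $(z,c,J)$ and write $D_w=\|V^{J,w}-\hat V\|$. For $w\le Q$, let $M'$ be the model fitted without $R_{J,w}$. Put $\xi_{z'}=|(M'_{z'}-\hat M_{z'})\hat V|$. Every row retains at least $n$ samples, so
$$n\xi_{z'}\le\Big|{\sum}'\big(\hat V(X_{i+1})-M_{z'}\hat V\big)\Big|+r\,|(\hat M_{z'}-M_{z'})\hat V|.$$
In the first term, decompose
$$\hat V=V^\star+(V^{J,w+1}-V^\star)+(\hat V-V^{J,w+1}).$$
The first part is bounded by (B.2). For the second, apply Lemma 4 at each offset $a<wb$, which gives $O(PL\sqrt{|J|}(\varepsilon_n+D_{w+1}))$ in total. The third contributes at most $2rD_{w+1}$.

The remaining term is at most $r(\sigma_{z'}(V^\star)\sqrt{2L/n}+HL/n+\Theta)$. Since $|J|\le2HL$ and $HLr\le n$, we obtain
$$n\xi_{z'}\lesssim\sqrt L\Big(1+\sqrt r\,\sigma_{z'}(V^\star)+\sqrt{{\sum}'x_i^2}\Big)+PL\sqrt{|J|}\,(\varepsilon_n+\sqrt H\,\Theta)+LrD_{w+1}.\tag{B.4}$$

Let $\mu'$ be the occupation measure under $M'$ of any policy, started at $x$. The value of that policy under $M'$, minus $\hat V(x)$, equals $\mu'(g+\alpha M'\hat V-\hat V)$. Also $g+\alpha\hat M\hat V-\hat V\le0$, with equality under $\hat\pi$. Hence $D_w\le\max_{\mu'}\mu'(\xi)$.

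For every row,
$$|(M'-M)\Psi|\le H^2\big(\sqrt{2L/n}+L/n+r/n\big)\lesssim H.$$
Summing the first bound in (A.3) against $\mu'$ thus gives $\mu'(H+\sigma^2(V^\star))\lesssim H^2$. It follows that $\mu'(\sigma(V^\star))\lesssim H^{3/2}$ and that $\mu'\lesssim\omega$ pointwise. By Cauchy–Schwarz,
$$\mu'\Big(\sqrt{{\sum}'x_i^2}\Big)\lesssim\sqrt{H\Xi_J}.$$

Define
$$\kappa=\frac{H^{3/2}\sqrt{PL}+HPL(\varepsilon_n+\sqrt H\,\Theta)}{n}.$$
Summing (B.4) against $\mu'$ now gives
$$D_w\le O\big(\kappa\sqrt{|J|}+\sqrt{LH\Xi_J}/n\big)+\tfrac12D_{w+1},$$
because the coefficient of $D_{w+1}$ is $O(HLr/n)=O(\theta)$. Iterate this inequality, using $D_{Q+1}\le H$ and $2^{-Q}H\le H/n\le\kappa$. Writing $V^J=V^{J,1}$, we find
$$\|V^J-\hat V\|\lesssim\kappa\sqrt{|J|}+\sqrt{LH\Xi_J}/n.$$
By (B.3) and Cauchy–Schwarz,
$$\sum_{\mathcal J_p}\|V^J-\hat V\|\lesssim N_z2^{-p/2}\kappa.\tag{B.5}$$

**Step 5: Telescoping.** Each visit to $z$ equals $t_j$ for exactly one $(c,j)$. Let $\{j\}=J_0\subset\dots\subset J_q$ be the dyadic intervals containing $j$. Then
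$$E=(\hat V-V^{J_0})+\sum_{p<q}(V^{J_p}-V^{J_{p+1}})+(V^{J_q}-V^\star).$$
Evaluate this identity at $X_{t_j+1}$, subtract its $M_z$-mean, and sum over all visits.

The first part contributes $O(N_z\kappa)$ by (B.5). For the other parts, group the visits by $J_p$ and use Lemma 4 with $a=0$ and $z'=z$. By (B.5), each level $p<q$ contributes $O(LN_z\kappa)$.

At level $q$, use $\sigma_z(V^J-V^\star)\le\sigma_z(E)+\|V^J-\hat V\|$ and the corresponding bound for the norm. This level contributes
$$O\Big(N_z2^{-q}\big(\sqrt{2^qL}\,\sigma_z(E)+L\varepsilon_n\big)+LN_z\kappa\Big).$$
Dividing by $N_z$ gives
$$|(\hat M_z-M_z)E|\lesssim\sigma_z(E)/\sqrt H+\varepsilon_n/H+L^2\kappa .$$

By (B.1), $L^2\kappa\lesssim\sqrt\theta\,(\varepsilon_n/H+\Theta/\sqrt H)$. Take the maximum over $z$ and use $\sigma_z(E)\le\varepsilon_n$. For small $\theta$ this yields $\Theta\lesssim\varepsilon_n/\sqrt H$. Substituting back,
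$$|(\hat M_z-M_z)E|\lesssim\sigma_z(E)/\sqrt H+\varepsilon_n/H\quad\text{for all }z.\tag{B.6}$$

**Step 6: The loss.** Let $\mu$ be as in (A.4) and put $F=\mu(|\zeta|)$. The vector $v=E+\varepsilon_n$ takes values in $[0,2\varepsilon_n]$ and satisfies $v-\alpha Mv\le|\zeta|+\varepsilon_n/H$ under $\hat\pi$. Lemma 2 gives
$$\mu(\sigma^2(E))\lesssim\varepsilon_n(F+\varepsilon_n).$$
By (A.1) and (A.3), $\mu(|(\hat M-M)V^\star|)\lesssim\varepsilon_n$. Combining these bounds with (B.6) and Cauchy–Schwarz,
$$F\lesssim\varepsilon_n+\sqrt{\varepsilon_n(F+\varepsilon_n)}.$$
Thus $F\lesssim\varepsilon_n$, and (A.4) completes the proof. ∎

### B.2. Proof of Theorem 2

Fix $n\le m$. We prove the bound for all counts $N_z\ge n$, outside an event of probability at most $20d^2km^4e^{-L}$. A union bound over $n$ then gives the theorem.

The loss is at most $H$, so we may assume $\rho\le1/100$. Work on the event of Lemma 3, with all $S_z(V^\star)\le L$. Then $|\zeta|\lesssim\varepsilon_n$, and (A.4) gives the bound $\sqrt{H^5L/n}$.

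Put $h=\lceil d\rho\rceil$. Since $H\sqrt{h\rho}\le H\sqrt\rho+H\rho\sqrt d$, it remains to show that the loss is $O(H\sqrt{h\rho})$. We may assume $h\rho\le1$.

**Step 1: Frozen values.** Let $\mathcal G=\{0,1/n,2/n,\dots\}\cap[0,H]$, so $|\mathcal G|\le n^2$. For $A\subseteq\chi$ and $u\in\mathcal G^A$, use Brouwer's theorem to fix a deterministic $W=W^{A,u}\in[0,H]^\chi$ with $W=u$ on $A$ and
$$W=\max\big\{0,\ V^\star-\varepsilon_n,\ \max_l[g+\alpha MW-B(W)]\big\}\quad\text{off }A.$$
Call $s\notin A$ *anomalous* for $(A,u)$ if $S_{(s,l)}(W^{A,u})>L$ for some $l$.

We claim the following, outside an event of probability $4d^2kn^4e^{-L}$. For every $u\in\mathcal G^\chi$ and every $A_0$ with $|A_0|\le h$, there is a set $A\supseteq A_0$ with $|A|\le2h$ for which $(A,u|_A)$ has no anomalous state.

To prove this, add anomalous states one at a time. If $h$ additions are possible, record $A_0$, the $h$ offending pairs in order, and $u$ on the resulting set. There are at most $(d+1)^h(dk)^hn^{4h}$ such records. A fixed record specifies $h$ deterministic vectors and $h$ distinct pairs. By Lemma 1 and independence of the stacks, all its $h$ anomalies occur with probability at most $(2e^{-L})^h$. A union bound proves the claim.

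**Step 2: Uniform deviations.** The class of vectors $W^{A,u}$ with $|A|\le2h$ has logarithmic size at most $hL$. The class $\mathcal G^\chi$ has logarithmic size at most $dL$. By Lemma 1 we may assume, for all $W$ and $v$ in these respective classes,
$$\sum_z(S_z(W)-L)_+\le4hL,\qquad\sum_z(S_z(v)-L)_+\le4dL.\tag{B.7}$$

Let $\Lambda_z=\{t:M_z(t)<L/(n\sqrt h)\}$. Its true mass is at most $\sqrt h/H$. We may assume $S_z(\mathbf 1_I)\le L$ when $I$ is $\Lambda_z$ or a singleton. For these sets, $\hat M_z(I)\le2M_z(I)+2L/n$. Treating $\Lambda_z$ and its complement separately gives
$$\hat M_zf\le4\sqrt h\,\big(M_zf+\|f\|/H\big)\quad\text{for all }f\ge0.\tag{B.8}$$
The rest of the proof is deterministic.

**Step 3: Splitting the value.** Let $\mu$ be as in (A.4). Take $A_0=\{s:\mu(s)>H/h\}$, and let $u$ be $\hat V$ rounded down to $\mathcal G$. Obtain $A$ and $W$ from Step 1, and put $f=\hat V-W$.

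On $A$ we have $0\le f\le1/n$. Off $A$ there is no anomaly, so $W\le\max\{\hat V,\hat{\mathcal B}W\}$. Hence $\|(W-\hat V)_+\|\le\alpha\|(W-\hat V)_+\|$, which shows that $f\ge0$. Since $W\ge V^\star-\varepsilon_n$ off $A$, we also have $f\le2\varepsilon_n$.

Under $\hat\pi$,
$$f-\alpha Mf\le\zeta+B(W)\ \text{ off }A,\qquad f-\alpha Mf\le1/n-\alpha Mf\ \text{ on }A.$$
Define
$$F=\mu(\zeta_+),\qquad G=\mu_{A^c}(|\zeta|+B(W))+H/n,\qquad R=H+F+G.$$
Using (A.2) with $f(x)\ge0$, and then Lemma 2, we get
$$\mu_A(Mf)\le2G,\qquad\mu(\sigma^2(f))\lesssim\varepsilon_nG.\tag{B.9}$$
Lemma 2 also gives $\mu(\sigma^2(\hat V))\lesssim H(H+F)$. Since $\varepsilon_n\le H$, it follows that $\mu(\sigma^2(W))\lesssim HR$.

For any set $I$ of states, (A.1) and Cauchy–Schwarz give
$$\mu_I(|(\hat M-M)v|)\le\sqrt{2\mu(\sigma^2(v))\,\mu_I(S(v))/n}+\|v\|\,\mu_I(S(v))/n.\tag{B.10}$$

**Step 4: States outside $A$.** Here $\alpha|(\hat M-M)W|\le B(W)$, and $\mu(B(W))\lesssim\sqrt{\rho HR}$.

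Let $f'$ be $f$ rounded down to $\mathcal G$. Off $A$ we have $\mu\le H/h$, so (B.7) gives
$$\mu_{A^c}(S(f'))\le HL+4dLH/h\le5n.$$
Apply (B.10) to $f'$ and use (B.9). The rounding errors total $O(H/n)$, which is $O(\varepsilon_n)$. Thus
$$\mu_{A^c}(|(\hat M-M)f|)\lesssim\sqrt{\varepsilon_nG}+\varepsilon_n.$$
We have shown $G\lesssim\sqrt{\rho HR}+\sqrt{\varepsilon_nG}+\varepsilon_n$. Since $\varepsilon_n\lesssim\sqrt{\rho HR}$, this gives $G\lesssim\sqrt{\rho HR}$.

**Step 5: States in $A$.** By (B.7), $\mu_A(S(W))\le HL+4HhL\le5h\rho n$. Then (B.10) and $h\rho\le1$ give
$$\mu_A(|(\hat M-M)W|)\lesssim\sqrt{h\rho HR}.$$
By (B.8) and (B.9),
$$\mu_A\big(((\hat M-M)f)_+\big)\le\mu_A(\hat Mf)\lesssim\sqrt h\,(G+\varepsilon_n)\lesssim\sqrt{h\rho HR}.$$

Together with Step 4, these bounds show $F+G\lesssim\sqrt{h\rho HR}$. Hence $R\lesssim H+\sqrt{HR}$, so $R\lesssim H$. It follows that $F\lesssim H\sqrt{h\rho}$, and (A.4) completes the proof. ∎

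### B.3. Proof of Theorem 3

**Step 1: The chain.** Put
$$K=\min\Big\{H,\ \sqrt{n/H},\ \tfrac12\sqrt{dH/n}\Big\},\quad p=K/H,\quad\beta=1/H,\quad D=\lceil d/4\rceil.$$
Then $D\ge Knp$. Increasing $C$ makes $K$, $np$ and $n\beta$ as large as needed.

Let $\ell=\lceil2H\rceil$ and $\gamma=\alpha^\ell\le e^{-2}$. Define
$$v=\frac H{1+\alpha(1-\gamma)},\quad\lambda=\alpha(1-\gamma)v,\quad\varsigma=\sqrt{\frac{\beta(1-\beta)}{2n}},\quad u=\frac{H\lambda\varsigma}4,\quad\kappa=\frac{pu}{256}.$$
We have $H/2\le v\le H$, $u\asymp\sqrt{H^3/n}$ and $\kappa\le1/256$.

The states are a hub $o$, a set of $D$ jobs, and a directed path of $d-D-1\ge D+2\ell$ states that leads to $o$. Let $w$ be the path state $\ell$ steps before $o$.

- **Hub.** Control 1 (*search*) has reward $v/H-\kappa$. It moves to a uniform job with probability $p$ and otherwise stays at $o$. Control 2 has reward $0$ and moves to the start of the path.
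- **Jobs.** Control 1 (*work*) has reward $1$. It moves to $w$ with probability $\beta$ and otherwise stays. Control 2 (*quit*) has reward $v/H$ and moves to $o$.
- **Path.** All rewards are $0$, and control 1 moves forward. At path state $\ell+t$, for $1\le t\le D$, control 2 moves to job $t$. Elsewhere on the path, control 2 is a self-loop.

Any further controls copy control 2. Only the search and work rows are random.

**Step 2: The logging policy.** Using deterministic rows alone, the logger can reach every state from $o$ and return to $o$. It runs $2n$ rounds. In each round it plays every deterministic pair at least once and searches exactly once.

In each of the first $n$ rounds, it works once at every job. Let $A$ be the set of jobs reached by the first $n$ searches. In each later round, it works once at every job in $A$, and $J=\lceil512\log(100H)\rceil$ times at every other job.

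A self-loop pads all rounds to a common length $T/2$, polynomial in $d$ and $k$. This proves part 1.

**Step 3: A likely event.** Let $\hat\beta_t$ be the empirical exit probability of working at job $t$. The set $A$ is independent of the work stacks. For large $C$, the following hold together with probability at least $0.9$.

(a) $np/2\le|A|\le2np$. The number of successful searches in the first $n$ rounds is $\mathrm{Bin}(n,p)$. The expected number of pairs of them that reach the same job is at most $(np)^2/(2D)\le np/(2K)$. Apply the inequalities of Chebyshev and Markov.

(b) At least $np/32$ jobs in $A$ are *good*, meaning $\hat\beta_t\le\beta-\varsigma$. Each job in $A$ has $2n$ samples. By the Berry–Esseen theorem, it is good with probability at least $1/8$, independently of the others. Apply Chebyshev's inequality.

(c) At most $D/K$ jobs outside $A$ have $\hat\beta_t\le\beta-\varsigma/8$. By Chernoff's bound, each does so with probability at most $e^{-J/512}\le1/(100K)$. Apply Markov's inequality.

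On this event, the empirical search row gives mass at least $p/64$ to good jobs.

**Step 4: The plug-in policy.** Define a vector $y$ as follows. It equals $v+u$ at $o$, $v+2u$ at good jobs, and $v+\alpha u$ at other jobs. It equals $\alpha^j(v+u)$ at the path state $j\le\ell$ steps before $o$, and $0$ elsewhere.

We check that $\hat{\mathcal B}y\ge y$. On the path, move forward. At jobs that are not good, quit. At a good job, working gives at least
$$v+\lambda(\beta-\hat\beta_t)+2u(1-2/H)\ge v+2u.$$
At $o$, provided $K\ge512$, searching gives at least
$$v-\kappa+u(\alpha^2+\alpha p/64)\ge v+u.$$

Therefore $\hat u:=\hat V(o)-v\ge u$. Control 2 at the hub has value at most $\gamma H<v$, so $\hat\pi$ searches. It moves forward on the last $\ell$ path states, so $\hat V(w)=\gamma(v+\hat u)$.

Suppose $\hat\pi$ works at job $t$, and put $x=\hat V(t)-v$. Comparison with quitting gives $x\ge\alpha\hat u\ge\gamma\hat u$. Hence
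$$x=\lambda(\beta-\hat\beta_t)+\alpha(1-\hat\beta_t)x+\alpha\hat\beta_t\gamma\hat u\le\lambda(\beta-\hat\beta_t)+\alpha x.$$
This forces $\beta-\hat\beta_t\ge u/(2H\lambda)=\varsigma/8$. By (a) and (c), $\hat\pi$ works at no more than a fraction $3/K$ of the jobs.

**Step 5: The true loss.** Consider any policy that searches at $o$ and moves forward on the last $\ell$ path states. Apply (A.2) to the vector equal to $v$ at the hub and the jobs, and to $\alpha^jv$ on those path states. It shows that the true value at $o$ is $v-\kappa\mu(o)$.

For $\hat\pi$, we have $\mu(o)\ge1+\alpha^2(1-3p/K)\mu(o)$, so $\mu(o)\ge H/5$. For the policy that always works, $\mu(o)\le1+(1-p+p\gamma)\mu(o)$, so $\mu(o)\le2H/K$. The loss of $\hat\pi$ is therefore at least
$$\kappa H/10=Ku/2560\asymp K\sqrt{H^3/n},$$
which is the asserted bound. ∎

The first half of this log contains exactly $n$ samples of every random row. By the simulator guarantee of [18], the plug-in policy fitted to that half has loss $\tilde O(\sqrt{H^3/n})$.

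## Appendix C. Proof of Proposition 1

State $1$ has reward $1$. The other $d-1$ states, called zero states, have reward $0$. From a zero state, every control moves to state $1$ with probability $q=k/T$, and otherwise to a uniform zero state. Draw $X_0$ from this same law.

At state $1$, control $l$ moves to a uniform zero state with probability $p_l$ and otherwise stays. Take $p_l=1$ for $l\ge3$. With $\kappa=20\varepsilon/H\le1$, consider the two models in which $(p_1,p_2)$ is an ordering of $(1/H,(1+\kappa)/H)$. The logger chooses its controls independently and uniformly.

By induction, $q/2\le\mathbb P(X_i=1)\le3q\le1/2$. Every pair therefore has probability at least $1/(2T)$, which gives Assumption 1. From every state, the next state is a uniform zero state with probability at least $1/3$. Hence $\bar\eta_{i,j}\le(2/3)^{j-i-1}$, and Assumption 2 holds with $\tau=3$.

A policy with exit probability $p$ has value
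$$\frac{H(1+\alpha qH)}{1+\alpha qH+\alpha pH}$$
at state $1$. Since $qH\le1$, any control other than the best one loses at least $\kappa H/12>\varepsilon$. The best control differs between the two models.

The models differ in two rows. Each is used with probability at most $3/T$ per step, and each has Kullback–Leibler divergence at most $2\kappa^2/H$. By the chain rule, the divergence between the trajectory laws is at most $12m\kappa^2/(TH)<1/2$. Pinsker's inequality bounds their total variation distance by $1/2$. Every procedure thus chooses a wrong control with probability at least $1/4$ in one of the models. ∎
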